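\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{qu}[thm]{Question}

\title{A Shattering Theorem for Lists of Subcubes\\ and a Resolution Lower Bound Beyond $(3/2)^m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for some constant $k$ and infinitely many $m$ there are unsatisfiable $k$-CNFs in $m$ variables which require general resolution refutations of size $1.53^m$. The previous best bound, due to Beck and Impagliazzo (2013), is $(3/2)^{(1-\epsilon)m}$. We also show that $3/2$ is a barrier: for any $k$-CNF, a union bound over bottlenecks chosen independently of the refutation, as in the random restriction method, gives at most $(3/2)^m m^{O(k)}$. We get past it with a theorem on ordered lists of subcubes, proved by shattering and encoding. Furthermore we give refutations of size $3^{m/2+o(m)}$ for xorified $k$-CNFs and for inconsistent $k$-sparse linear systems over $\mathbb{F}_p$ in Boolean variables, where $k$, $p$ and the length (at least two) of the xors are fixed. Thus xorified formulas, which can require size $2^{(1-\epsilon)m}$ in regular resolution, cannot do so in general resolution. The same idea shows that the shortest refutations of Tseitin formulas on large complete graphs are not regular.
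\end{abstract}

\section{Introduction}

Every unsatisfiable CNF in $m$ variables has a resolution refutation of size $O(2^m)$, obtained by trying all assignments. A refutation of size $2^{(1-\epsilon)m}$ is said to have {\it savings} $\epsilon$. Kouck\'y, R\"odl and Talebanfard~\cite{KRT21} used a hypergraph separator theorem to obtain savings independent of $k$ for Boolean CSPs of arity $k$ and bounded variable frequency. They asked which larger classes of $k$-CNFs have resolution refutations with non-trivial savings. Their questions about unrestricted algorithms have since been overtaken by the subexponential time algorithms announced in 2026 (see~\cite{Gas26}). Those algorithms are algebraic, and they leave the worst-case size of resolution refutations undetermined.

Let $s_k(m)$ be the maximum, over unsatisfiable $k$-CNFs in $m$ variables, of the size of a smallest resolution refutation, and put
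$$\gamma := \sup_k\ \limsup_{m\to\infty}\ s_k(m)^{1/m}.$$
The statement $\gamma=2$ is known as the Strong Exponential Time Hypothesis for resolution. Its analogue holds for tree-like resolution~\cite{PI00}, for regular resolution~\cite{BI13}, for resolution with few repeated variables on each path~\cite{BT17}, and for resolution of depth $m$~\cite{EI25}. For general resolution Beck and Impagliazzo~\cite{BI13} proved $\gamma\ge 3/2$, and to our knowledge this has not been improved since.

\begin{qu}
Is $\gamma>3/2$? Is $\gamma=2$?
\end{qu}

We answer the first question. The second remains open.

\begin{thm}[Main result]\label{thm:main}
For every positive $c<112/73=1.534\ldots$ there is a $k$ such that, for infinitely many $m$, some unsatisfiable $k$-CNF in $m$ variables has no resolution refutation of size less than $c^m$. That is, $\gamma\ge 112/73$.
\end{thm}

The hard formulas are {\it xorifications}: we take a formula which requires large width and replace each variable by the parity of a block of new variables. It is instructive to see how they give $3/2$. Think of a clause as the subcube which falsifies it, and let $\rho$ be a uniformly random subcube in $\{0,1,*\}^m$. Roughly speaking, large width forces a refutation to contain a clause which meets $\rho$ in a single point. Any fixed clause does so with probability exactly $(2/3)^m$, and a union bound finishes the argument. One might hope to do better with other formulas or other distributions. This is impossible.

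\begin{thm}[Barrier, informally stated]
For any unsatisfiable $k$-CNF, an argument which samples, independently of the refutation, a set of clauses that every refutation must meet, and then applies a union bound, proves at most $(3/2)^m m^{O(k)}$.
\end{thm}

The precise statement is Theorem~\ref{thm:barrier}. What the union bound ignores is the order of the clauses. We use the fact that, in a suitable sublist of the refutation, it is the {\it first} clause meeting $\rho$ which meets it in a single point. In its simplest form our main tool is the following.

\begin{thm}[Subcube theorem, special case]
Let $\tau_1,\dots,\tau_S$ be subcubes covering $\{0,1\}^m$. If for every subcube $\rho$ the first $\tau_i$ which meets $\rho$ meets it in a single point, then $S\ge(112/73)^m$.
\end{thm}

If the list is short, then a typical $\tau_i$ comes first at many of its points, and these points shatter a large set $C$ of coordinates. We show that $\tau_i$, and with it $C$, can then be recovered from a description which does not mention $C$. There are too few such descriptions. Encoding arguments of this general kind go back to Razborov's proof of the switching lemma~\cite{Raz95}, and were applied to decision lists by Lovett, Wu and Zhang~\cite{LWZ20}.

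\bigskip
\noindent{\bf Savings from irregularity.} The order of clauses can also be used to construct short refutations. The formulas of Bonacina and Talebanfard~\cite{BT17}, which require regular refutations of size $2^{(1-\epsilon)m}$, are xorifications and are natural candidates for proving $\gamma=2$. We show that they cannot serve this purpose. For fixed $k$ and fixed block size $b\ge2$, every xorification of an unsatisfiable $k$-CNF has a refutation of size $O(3^{m/2})$, and of size $O(5^{m/3})$ if $3$ divides $b$. Hence the formulas in Theorem~\ref{thm:main} can be chosen to have complexity between $1.53^m$ and $1.71^m$.

We also obtain size $3^{m/2+o(m)}$ for inconsistent sparse linear systems over any fixed prime field. Both classes have savings independent of arity and variable frequency, as asked for in~\cite{KRT21}. Finally, the Tseitin formulas on $K_n$ have refutations of size $2^{0.225n^2}$ for large $n$, while regular refutations need size $2^{n^2/4-n}$.

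\section{Preliminaries}

We identify a word $\tau\in\{0,1,*\}^m$ with the {\it subcube} of points in $\{0,1\}^m$ which agree with it outside its stars. Its {\it width} is the number of fixed coordinates. For a point $x$ and $L\subseteq[m]$ we write $\langle x,L\rangle$ for the subcube through $x$ whose set of stars is $L$. Two intersecting subcubes meet in a single point exactly when they have no star in common.

A clause is identified with the subcube of assignments falsifying it, and the clauses of a CNF $\Psi$ are its {\it axioms}. A {\it derivation} from $\Psi$ is a sequence of subcubes, called {\it lines}, each contained in an axiom or in the union of two earlier lines, not necessarily distinct. It is a {\it refutation} if the last line is the whole cube. Its {\it size} is the number of lines and its {\it width} is the largest width of a line. We write $w(\Psi)$ for the least width of a refutation.

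If $\tau\subseteq\sigma\cup\sigma'$ and $\tau$ lies in neither subcube, then they cut $\tau$ into two opposite halves, and $\tau$ lies in their resolvent. So this is resolution with weakening. As is well known, weakening can be removed without increasing size or width. A refutation without weakening is {\it regular} if no variable is resolved twice along a path.

Suppose that every way of fixing some $\ell$ stars of $\tau$ gives a subcube contained in an axiom or in an existing line. Then $\tau$ can be derived with fewer than $2^{\ell+1}$ new lines. We call this {\it branching} on these $\ell$ variables.

We use two known results. A set $X\subseteq\{0,1\}^m$ {\it shatters} $C\subseteq[m]$ if its projection to $C$ is all of $\{0,1\}^C$. The empty set shatters nothing.

\begin{lem}[Pajor~\cite{Paj85}]\label{lm:pajor}
Every $X\subseteq\{0,1\}^m$ shatters at least $|X|$ sets.
\end{lem}

\begin{thm}[\cite{BI13}, see also \cite{BT16}]\label{thm:width}
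For every $\epsilon>0$ there is a $k$ such that for infinitely many $n$ some unsatisfiable $k$-CNF $\Phi$ in $n$ variables has $w(\Phi)\ge(1-\epsilon)n$.
\end{thm}

\section{Subcube Theorem}

For the application we need the theorem relative to a set defined by parity constraints. Let $B_1,\dots,B_n\subseteq[m]$ be disjoint {\it blocks} of size at most $b$, and let $P\subseteq\{0,1\}^m$ consist of the points having a prescribed parity on each block. We allow $n=0$, in which case $P$ is the whole cube.

\begin{defi}
A list of subcubes $\tau_1,\dots,\tau_S$ {\it pins} a subcube $\rho$ if some $\tau_i$ meets $\rho\cap P$, and for the least such $i$ we have $|\tau_i\cap\rho|=1$.
\end{defi}

Let $\mu$ be the distribution on subcubes in which each coordinate is independently $0$, $1$ or $*$ with probabilities $3/8$, $3/8$ and $1/4$.

\begin{thm}\label{thm:subcube}
If $\tau_1,\dots,\tau_S$ pins $\rho\sim\mu$ with probability $\delta$, then
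$$S\ \ge\ \frac{\delta^2}{(2b+2)^n}\left(\frac{112}{73}\right)^m.$$
\end{thm}

Let $F_i$ be the set of stars of $\tau_i$. For $L\subseteq[m]\setminus F_i$ define
$$X(i,L):=\{x\in\tau_i\cap P:\ \text{no $\tau_h$ with $h<i$ meets }\langle x,L\rangle\cap P\}.$$
The map $(i,L,x)\mapsto\langle x,L\rangle$ is a bijection from the triples with $x\in X(i,L)$ to the pinned subcubes. Hence
\begin{equation}\label{eq:delta}
\delta=\sum_{i,L}|X(i,L)|\,(1/4)^{|L|}(3/8)^{m-|L|}.
\end{equation}

A {\it record} is a tuple $R=(i,L,V,v,C)$ where $L\subseteq[m]\setminus F_i$, $V\subseteq F_i$, $v\in\{0,1\}^V$, and $C$ is shattered by
$$X(i,L)_v:=\{x\in X(i,L): x|_V=v\}.$$
The points of $X(i,L)_v$ agree outside $F_i\setminus V$, so $C\subseteq F_i\setminus V$. Put $G:=F_i\setminus(V\cup C)$. We associate with $R$ a {\it word} $\omega(R)\in\{0,1,\diamond,*\}^m$ and two positive numbers $p(R)$ and $q(R)$. Each coordinate contributes one letter to the word and one factor to each number, as follows.
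$$
\begin{array}{c|ccccc}
\text{coordinate in} & [m]\setminus(F_i\cup L) & L & V & G & C\\ \hline
\text{letter of }\omega(R) & \text{as in }\tau_i & * & \text{as in }v & \diamond & *\\
\text{factor of }p(R) & 3/8 & 1/4 & 3/10 & 3/40 & 3/40\\
\text{factor of }q(R) & 7/20 & 1/4 & 7/20 & 1/20 & 1/4
\end{array}
$$
The {\it label} of $R$ lists, for each block $B$, the number $|C\cap B|$ and the parity of $\tau_i$ on $L\cap B$. There are at most $(2b+2)^n$ labels.

The word does not name $i$, and it does not distinguish $C$ from $L$. The core of the proof is that no information is lost.

\begin{lem}\label{lm:inject}
A record is determined by its word and its label.
\end{lem}

\begin{proof}
Let $R=(i,L,V,v,C)$ and $R'=(i',L',V',v',C')$ have the same word $\omega$ and the same label. Given $i$, the rest of a record can be read from its word. So it is enough to derive a contradiction from $i<i'$.

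Since $X(i',L')_{v'}$ shatters $C'$, it contains a point $x$ which agrees with $\tau_i$ on $C'\setminus F_i$. Let $\rho:=\langle x,L'\rangle$. We show that $\tau_i$ meets $\rho\cap P$, contradicting $x\in X(i',L')$.

First we check that $\tau_i$ meets $\rho$. Consider a coordinate $j\notin L'$.
\begin{itemize}
\item If $\omega_j\in\{0,1\}$, then $x_j=\omega_j$, and $\tau_i$ has either $\omega_j$ or a star at $j$.
\item If $\omega_j=\diamond$, then $\tau_i$ has a star at $j$.
\item If $\omega_j=*$, then $j\in C'$, and by the choice of $x$ the subcube $\tau_i$ has either $x_j$ or a star at $j$.
\end{itemize}
Thus $\tau_i\cap\rho$ is a non-empty subcube. As $L\cup C=L'\cup C'$, its set of stars is $F_i\cap L'=C\setminus C'$.

It remains to satisfy the parity constraints, which can be done separately on each block $B$. If $B$ meets $C\setminus C'$, we use this star to set the parity. Otherwise $C\cap B\subseteq C'\cap B$. The labels agree, so $C\cap B=C'\cap B$, and hence $L\cap B=L'\cap B$. Every point of $\tau_i\cap\rho$ agrees with $x$ on $B\setminus L'$. On $B\cap L'=B\cap L$ it agrees with $\tau_i$, while $x$ agrees there with $\tau_{i'}$, and by the labels these two strings have the same parity. So the point has the same parity on $B$ as $x$, and $x\in P$.
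\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subcube}]
We estimate three sums over all records.

Fix $i$, $L$ and $V$. By Lemma~\ref{lm:pajor} there are at least $\sum_v|X(i,L)_v|=|X(i,L)|$ ways to complete them to a record. Since $\sum_{V\subseteq F_i}(3/10)^{|V|}(3/40)^{|F_i\setminus V|}=(3/8)^{|F_i|}$, equation~\eqref{eq:delta} gives
$$\sum_R p(R)\ge\delta.$$

Next, $q(R)$ is the probability of $\omega(R)$ when the letters $0,1,\diamond,*$ are drawn independently with probabilities $7/20$, $7/20$, $1/20$, $1/4$. So Lemma~\ref{lm:inject} gives
$$\sum_R q(R)\le(2b+2)^n.$$

Finally fix $i$ and sum $p(R)^2/q(R)$ over all $L$, $V$, $v$ and $C\subseteq F_i\setminus V$, whether or not $C$ is shattered. This sum is a product over the coordinates. A coordinate outside $F_i$ contributes
$$\frac{(3/8)^2}{7/20}+\frac{(1/4)^2}{1/4}=\frac{73}{112}=\frac{1825}{2800},$$
and a coordinate in $F_i$ contributes
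$$2\cdot\frac{(3/10)^2}{7/20}+\frac{(3/40)^2}{1/20}+\frac{(3/40)^2}{1/4}=\frac{18}{35}+\frac{9}{80}+\frac{9}{400}=\frac{1818}{2800}.$$
Therefore $\sum_R p(R)^2/q(R)\le S\,(73/112)^m$. By the Cauchy--Schwarz inequality,
$$\delta^2\le\Big(\sum_R q(R)\Big)\Big(\sum_R\frac{p(R)^2}{q(R)}\Big)\le(2b+2)^n\,S\left(\frac{73}{112}\right)^m,$$
as required.
\end{proof}

\begin{cor}
A decision list whose queries are conjunctions of literals and which computes the parity of $m$ bits has at least $(112/73)^m$ rules, counting the default rule.
\end{cor}

\begin{proof}
The first rule which meets a subcube $\rho$ determines the output on their whole intersection, so the intersection is a single point. Apply Theorem~\ref{thm:subcube} with $n=0$ and $\delta=1$.
\end{proof}

\section{A Lower Bound for General Resolution}

Let $\Phi$ be a CNF in $n$ variables. Take $n$ blocks of $b$ new variables each, and let $\pi:\{0,1\}^{bn}\to\{0,1\}^n$ compute the parities of the blocks. The {\it xorification} $\Phi[\oplus_b]$ has the following axioms: for every clause of $\Phi$, all assignments to the blocks of its variables whose parities falsify it. If $\Phi$ is an unsatisfiable $k$-CNF, then $\Phi[\oplus_b]$ is an unsatisfiable $kb$-CNF. The image of a subcube $\tau$ under $\pi$ is a subcube, whose stars are the blocks containing a star of $\tau$.

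Combining xorification with random restrictions to pass from width to size is a standard idea, due to Alekhnovich and Razborov (see~\cite{Ben09}). We replace its final union bound by Theorem~\ref{thm:subcube}.

\begin{thm}\label{thm:lift}
Let $\Phi$ be an unsatisfiable CNF in $n$ variables and let $b\ge1$. Every refutation of $\Phi[\oplus_b]$ has size at least
$$\frac{(112/73)^{b\,w(\Phi)}}{(288(b+1))^n}.$$
\end{thm}

\begin{proof}
Let $w=w(\Phi)$. Call a subset of $\{0,1\}^n$ {\it easy} if it is empty or is contained in a line of some derivation from $\Phi$ of width less than $w$. Call it {\it hard} otherwise. The whole cube is hard, and so is every superset of a hard set. Furthermore:
\begin{itemize}
\item[$(\dagger)$] A hard subcube which is contained in an axiom of $\Phi$, or in the union of two easy sets, has width at least $w$.
\end{itemize}
Indeed, otherwise it could be appended to a derivation of width less than $w$.

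Fix a refutation of $\Phi[\oplus_b]$ and draw $\rho\sim\mu$ on all $bn$ coordinates. With probability at least $4^{-n}$ every block contains a star of $\rho$. In this case $\pi(\rho)$ is the whole cube, so there is a first line $\tau$ for which $\pi(\tau\cap\rho)$ is hard. Denote this hard subcube by $\alpha(\rho)$. If $\tau$ lies in an axiom, then $\alpha(\rho)$ lies in an axiom of $\Phi$. If $\tau$ lies in the union of earlier lines $\sigma_1$ and $\sigma_2$, then $\alpha(\rho)$ lies in the union of the easy sets $\pi(\sigma_1\cap\rho)$ and $\pi(\sigma_2\cap\rho)$. By $(\dagger)$, $\alpha(\rho)$ has width at least $w$.

There are $3^n$ subcubes of $\{0,1\}^n$, so for some $\alpha$ the event $\alpha(\rho)=\alpha$ has probability at least $12^{-n}$. Let $I$ be the set of fixed coordinates of $\alpha$, so that $|I|\ge w$. Write every subcube $\sigma$ of $\{0,1\}^{bn}$ as $\sigma'\times\sigma''$, where $\sigma'$ is its part on the blocks in $I$. By averaging, fix $\rho''$ so that $\alpha(\rho)=\alpha$ still has probability at least $12^{-n}$ over $\rho'\sim\mu$.

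Keep a line $\sigma$ if $\sigma''\cap\rho''$ is non-empty and has a star in every block outside $I$. List the parts $\sigma'$ of the kept lines in their original order. Let $P$ be the set of assignments to the blocks in $I$ whose parities are given by $\alpha$.

We claim that this list pins $\rho'$ whenever $\alpha(\rho)=\alpha$. Let $\tau$ be the line defining $\alpha(\rho)$. Since $\pi(\tau\cap\rho)=\alpha$, this line is kept and $\tau'\cap\rho'$ is a single point of $P$. If an earlier kept line $\sigma$ had $\sigma'\cap\rho'\cap P\ne\emptyset$, then $\pi(\sigma\cap\rho)$ would contain $\alpha$ and hence be hard, contrary to the choice of $\tau$. This proves the claim.

Now apply Theorem~\ref{thm:subcube} with $b|I|\ge bw$ coordinates, at most $n$ blocks and $\delta\ge12^{-n}$. The number of kept lines is at least $144^{-n}(2b+2)^{-n}(112/73)^{bw}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
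Choose $\epsilon>0$ small and then $b$ large so that
$$(112/73)^{1-\epsilon}\,(288(b+1))^{-1/b}\ge c.$$
Let $\Phi$ be given by Theorem~\ref{thm:width}. Then $\Phi[\oplus_b]$ has $m=bn$ variables and clauses of constant width, and by Theorem~\ref{thm:lift} its refutations have size at least $c^m$.
\end{proof}

\section{The Barrier at $3/2$}

We now make precise the sense in which the usual method stops at $3/2$. The name below comes from Haken's bottleneck counting~\cite{Hak85}. Recall that our refutations allow weakening.

\begin{defi}
A {\it bottleneck} for an unsatisfiable CNF $\Psi$ is a set $\mathcal B$ of subcubes such that every refutation of $\Psi$ has a line in $\mathcal B$.
\end{defi}

For example, if $\Psi$ restricted by $\rho$ requires width $w$, then the clauses which are not satisfied by $\rho$ and retain at least $w$ literals form a bottleneck. If a random bottleneck contains each fixed subcube with probability at most $1/S$, then every refutation has size at least $S$. The next theorem limits $S$. Its proof is in the spirit of the isolation lemma~\cite{MVV87}.

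\begin{thm}\label{thm:barrier}
Let $\Psi$ be an unsatisfiable $k$-CNF in $m$ variables. For every distribution on bottlenecks $\mathcal B$ for $\Psi$ there is a subcube $\sigma$ with
$$\Pr[\sigma\in\mathcal B]\ge(2/3)^m\,(2m+1)^{-(k+1)}.$$
\end{thm}

\begin{proof}
Say that $\sigma$ is {\it near} $\tau\in\{0,1,*\}^m$ if it is obtained from $\tau$ by replacing a possibly empty suffix with stars and then fixing at most $k$ stars. At most $(2m+1)^{k+1}$ subcubes are near a given $\tau$. We show that for every bottleneck $\mathcal B$, at least $2^m$ of the $3^m$ words $\tau$ have a member of $\mathcal B$ near them. The theorem then follows by averaging.

Call a subcube {\it dead} if it is contained in a line of some derivation which avoids $\mathcal B$, and {\it alive} otherwise. The whole cube is alive, and subcubes of dead subcubes are dead. An alive subcube which lies in an axiom, or in the union of two dead subcubes, belongs to $\mathcal B$, since otherwise it could be derived while avoiding $\mathcal B$.

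We choose $\tau$ letter by letter, keeping the current prefix (padded with stars) alive. At coordinate $j$ consider the two halves of the current subcube. If both are alive, we choose $0$ or $1$. If only the half with value $a_j$ is alive, we choose $a_j$ or $*$. If both are dead, the current subcube belongs to $\mathcal B$ and is near every completion, so we choose all remaining letters arbitrarily. This produces at least $2^m$ words.

Suppose that the third case never occurs for $\tau$. Then $\tau$ is alive, and fixing any star $j$ of $\tau$ to $1-a_j$ gives a dead subcube. The point obtained by fixing every star $j$ to $a_j$ lies in some axiom. One at a time, fix to $a_j$ those stars $j$ of $\tau$ which are variables of this axiom. There are at most $k$ of them. Either we end at an alive subcube inside the axiom, or we pass through an alive subcube with two dead halves. In both cases we have found a member of $\mathcal B$ near $\tau$.
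\end{proof}

\section{Upper Bounds for General Resolution}

The refutations in this section rest on one observation. Once all even assignments to a group of variables have been refuted, we may forget the group and treat it as odd. If it is queried again and turns out to be even, we return to a line which has already been derived.

Fix disjoint {\it groups} of variables. A {\it term} is a subcube which assigns to each group either a string of even parity or only stars, and has stars outside the groups. A group of size $s$ offers $2^{s-1}+1$ choices. We order the terms by increasing number of starred groups, so the last term is the whole cube. If a subcube of a term $\tau$ fixes a starred group of $\tau$ to an even string, then it lies in an earlier term.

\begin{prop}\label{prp:terms}
Suppose that for every term $\tau$ there is a set of groups, with at most $\ell$ variables in total, such that fixing the starred ones among them to odd strings in any way gives a subcube of an axiom of $\Psi$. Then $\Psi$ has a refutation of size at most $2^{\ell+1}$ times the number of terms.
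\end{prop}

\begin{proof}
Derive the terms in order, each by branching on the stars in its set of groups. Every outcome lies in an axiom or in an earlier term.
\end{proof}

\begin{thm}\label{thm:xor-upper}
Let $\Phi$ be an unsatisfiable $k$-CNF in $n$ variables, let $b\ge2$ and let $m=bn$. Then $\Phi[\oplus_b]$ has a refutation of size at most $2^{kb+1}3^{m/2}$. If $3$ divides $b$, it has one of size at most $2^{kb+1}5^{m/3}$.
\end{thm}

\begin{proof}
Split each block into pairs and triples, using only triples if $3$ divides $b$. A pair offers $3$ choices and a triple offers $5<3^{3/2}$. Given a term, reading its starred groups as odd assigns a parity to every block. These parities falsify a clause of $\Phi$. The groups in the at most $k$ blocks of this clause satisfy the hypothesis of Proposition~\ref{prp:terms}.
\end{proof}

\begin{thm}\label{thm:linear}
Fix a prime $p$ and an integer $k$. Consider a system of linear equations over $\mathbb F_p$ in $m$ variables, with at most $k$ variables in each equation and no solution in $\mathbb F_p^m$. Let $\Psi$ be the $k$-CNF which excludes, for each equation, every Boolean assignment to its variables violating it. Then $\Psi$ has a refutation of size $3^{m/2}2^{O(m/\log m)}$.
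\end{thm}

\begin{proof}
After scaling, at most $m+1$ of the equations sum to $0=1$. Divide them into $t=\lfloor\frac12\log_p m\rfloor$ parts with at most $\lceil(m+1)/t\rceil$ equations each, and let $E_j$ be the sum of the $j$th part. Pair up variables which have the same coefficients in all of $E_1,\dots,E_t$. At most $p^t\le\sqrt m$ variables remain, and we make them groups of size one. There are at most $3^{m/2}2^{\sqrt m}$ terms.

Fix a term and consider those of its points at which all starred groups are odd. They differ only by exchanging $01$ and $10$ within pairs, so they all violate the same equations $E_j$. They violate at least one, since the $E_j$ sum to $0=1$. For such a $j$ take the groups which meet the equations of the $j$th part. Fixing the starred ones to odd strings fixes all variables of these equations and violates one of them. So Proposition~\ref{prp:terms} applies with $\ell=2k\lceil(m+1)/t\rceil$.
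\end{proof}

For $p=2$, regular refutations of size $2^{m/2+o(m)}$ are already known~\cite{BSI10}. We finish with a system over $\mathbb F_2$ for which that exponent is optimal in regular resolution and can be beaten in general resolution. Let $\lambda:[n]\to\{0,1\}$ have odd sum. The Tseitin formula $T(K_n,\lambda)$ has a variable for each edge of $K_n$, and states that the edges at each vertex $u$ sum to the {\it charge} $\lambda(u)$ modulo $2$.

\begin{thm}\label{thm:tseitin}
For all sufficiently large $n$, the formula $T(K_n,\lambda)$ has a refutation of size at most $2^{0.225n^2}$, and all its regular refutations have size at least $2^{n^2/4-n}$.
\end{thm}

\begin{proof}
{\it Upper bound.} Let $D_s$ be the set of edges between $[s]$ and its complement. The sum $E_s$ of the equations of the first $s$ vertices is an equation on $D_s$. No assignment violates $E_0$ and none satisfies $E_n$. If all assignments to $D_{s-1}$ violating $E_{s-1}$ have been derived, we can derive each assignment to $D_s$ violating $E_s$ by branching on the remaining edges at vertex $s$. In the same way the assignments satisfying $E_s$ follow from those satisfying $E_{s+1}$. We call these two procedures {\it sweeping} up and down.

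Let $l=3\lfloor n/9\rfloor$ and $r=n-l$. By sweeping, derive the assignments to $D_l$ violating $E_l$ and the assignments to $D_r$ satisfying $E_r$. This takes $2^{2n^2/9+O(n)}$ lines. Let $Q$ be the set of the $l^2$ edges between the first $l$ and the last $l$ vertices, so $Q\subseteq D_s$ for $l\le s\le r$. Split $Q$ into triples. We derive the resulting terms in order.

For a term $\tau$ and an assignment $\beta$ to $D_s\setminus Q$, evaluate $E_s$ on $\tau\cap\beta$ by reading starred triples as odd. First derive every $\tau\cap\beta$ which violates $E_l$. To do so, branch on the starred triples one after another, and stop at an earlier term as soon as a triple is even. If all are odd, we reach an assignment to $D_l$ which has already been derived. With $h$ starred triples this takes $O(4^h)$ lines. The sum of $4^h$ over all terms is $8^{|Q|/3}=2^{|Q|}$, so the total over all $\tau$ and $\beta$ is $O(2^{|D_l|})$. Derive every $\tau\cap\beta$ which satisfies $E_r$ in the same way.

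Now sweep down from $r$ to $l$ inside $\tau$. This is possible since the vertices $l+1,\dots,r$ are not incident to $Q$. We then have $\tau\cap\beta$ for every assignment $\beta$ to $D_l\setminus Q$, and we obtain $\tau$ by branching. These steps take $2^{n^2/4-|Q|+O(n)}$ lines for each of the $5^{|Q|/3}$ terms. The bound follows, as
$$\frac29<\frac14-\frac19\Big(1-\frac{\log_2 5}{3}\Big)<0.2249.$$

{\it Lower bound.} We use the standard random path argument (cf.~\cite{BI13}). Walk from the empty clause of a regular refutation towards the axioms, each time assigning the resolved edge and moving to the falsified premise. Delete assigned edges from the graph and update the charges. We maintain that exactly one component $K$ has odd total charge. An edge which is not a bridge receives a random value. A bridge receives a value which preserves the invariant, and if it splits $K$ we make a larger side odd. At most $n-1$ bridges are assigned.

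At an axiom we have $|K|=1$. Consider the clause $A$ at which $K$, still of size more than $n/2$, is about to split along an edge $e$ into two parts of size at most $n/2$. These two parts and $[n]\setminus K$ each have at most $n/2$ vertices, so at least $n^2/4$ edges of $K_n$ run between the three sets. Let $f\ne e$ be such an edge. It has already been assigned, and it has an endpoint $u\in K$. The current assignment extends to one violating only the equation at $u$. Following this extension from $A$ leads to an axiom which mentions $f$. By regularity $f$ is not resolved on the way, so $A$ mentions $f$.

Thus the walk always visits a clause with at least $n^2/4-1$ literals. It visits a given such clause only if at least $n^2/4-n$ of its variables receive random values and all of these values falsify their literals. This has probability at most $2^{-(n^2/4-n)}$, and the bound follows.
\end{proof}

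\section{Conclusion}

The worst-case size of resolution refutations of $k$-CNFs grows exponentially faster than anything a union bound over bottlenecks can certify. Both our lower bound and our upper bounds come from viewing a refutation as an ordered list of subcubes. We leave the following problems open.

\begin{enumerate}
\item Is $\gamma=2$? By Theorems~\ref{thm:xor-upper} and~\ref{thm:linear}, a proof needs formulas other than xorifications and inconsistent linear systems. Random gadgets, as in~\cite{EI25}, are a natural candidate.
\item Determine the best base in Theorem~\ref{thm:lift}, and the corresponding base for decision lists computing parity. Both lie between $112/73$ and $5^{1/3}$.
\item Is there an analogue of Theorem~\ref{thm:subcube} for linear combinations of subcubes, and does it apply to polynomial calculus with resolution?
\end{enumerate}

\end{document}
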